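\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}

\title{A corrected oracle inequality for a smooth approximation
of the $L_0$-norm, with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized regression is used to select a few predictors among many, and
oracle inequalities measure the statistical cost of this selection.
\citet{kioye} state such an inequality for the Smooth Information Criterion
(SIC, \citealp{oneill}), a differentiable substitute for the $L_0$-penalty.
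We show that their theorem is false as stated, even for an orthogonal
design, so that it has no proof at full strength. We then prove a
replacement that holds for every design and all values of the tuning
parameters. The proof consists of completing two squares and computing one
Gaussian exponential moment. For suitable tuning, it gives the prediction
rate $\sigma^2s_0\log(d)/n$ with no compatibility condition, and under
amended hypotheses it gives the final bound of \citet{kioye} with its
original constant. We also give a short proof of their limit result for the
SIC prior, which is correct as stated.
\end{abstract}

\section{Introduction}

Sparse regression is a common tool in ecology, microbiology and other fields
where many covariates are recorded and few are expected to matter.
Information criteria select among them by charging a fixed price for each
non-zero coefficient, which leads to a combinatorial problem. The SIC of
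\citet{oneill} makes this price differentiable. It has been adapted to the
Poisson log-normal model by \citet{kioye}, and studied numerically in
generalized linear models by \citet{mcinerney}.

The frequentist guarantee offered by \citet{kioye} is their Theorem~3.8, the
only theorem of that article, together with its Corollary~3.8.1. Both
concern the Gaussian linear model. Their argument follows the analysis of the
LASSO in \citet{buhlmann}, which needs the penalty to be bounded from below
by a multiple of the $L_1$-norm. For SIC only the opposite comparison is
true, and we shall see that the conclusion fails along with the argument.

This paper therefore does not prove the original statement. It disproves it,
and gives a short proof of a corrected one. The idea is to compare SIC with
the $L_0$-penalty on large coefficients and with the ridge penalty on small
ones. The prediction bound then needs no comparison with the $L_1$-norm, no
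cone inequality and no compatibility condition.

Section~\ref{sect-model} fixes the notation and reviews the closest earlier
work. Section~\ref{sect-prior} treats the SIC prior and is independent of
the rest. The counterexamples are in Section~\ref{sect-counter}, and the main
result is in Section~\ref{sect-oracle}. Section~\ref{sect-discussion} states
its limits. All proofs are in Appendix~\ref{sect-proofs}.

\section{Linear model with the SIC penalty}
\label{sect-model}

\subsection{Model formulation}

We observe
\[
y=X\beta^0+\omega,\qquad \omega\sim\mathcal N(0,\sigma^2I_n),
\]
where $X$ is a fixed $n\times d$ matrix whose columns satisfy
$\|X^j\|_2^2=n$. Let $S_0$ be the support of $\beta^0$ and $s_0=|S_0|$. For
$v\in\mathbb R^d$, the vector $v_S$ agrees with $v$ on $S$ and vanishes
elsewhere. Given $\lambda,\eps>0$, the criterion in Equation~(8) of
\citet{kioye}, taken without intercept as in their theorem, is
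\begin{equation}
F(\beta)=\|y-X\beta\|_2^2+\lambda\|\beta\|_{0,\eps},\qquad
\|\beta\|_{0,\eps}=\sum_{j=1}^d\phi_\eps(\beta_j),\qquad
\phi_\eps(x)=\frac{x^2}{x^2+\eps^2}.
\end{equation}
Unless stated otherwise, $\hb$ is any global minimizer of $F$; one always
exists (Appendix~\ref{sect-proofs}). We write $\Delta=\hb-\beta^0$.

\subsection{Risk bounds for related penalties}

\noindent{\bf The $L_0$-penalty.}
A price of order $\sigma^2\log d$ per variable goes back to \citet{foster}.
Prediction bounds valid for any design are given by \citet{birge},
\citet{bunea} and \citet[Theorem~3]{zhang}; see
\citet[Theorem~2.14]{rigollet} for a short account. The usual method is to
project the noise on each candidate model and sum over the models. Our proof
follows this scheme. These results do not apply directly, because the SIC
estimator typically has no zero coordinate.

\medskip
\noindent{\bf Concave penalties.}
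\citet[Theorem~1]{zhang} treat global minimizers for subadditive penalties.
SIC is outside this class, since $\phi_\eps(2x)/\phi_\eps(x)\to4$ as
$x\to0$.

\medskip
\noindent{\bf Quadratic and truncated quadratic penalties.}
In image analysis, $\phi_\eps$ is the function of \citet{geman}, a familiar
relative of the truncated quadratic of \citet{blake}. We use this
resemblance through the bound $\phi_\eps(x)\ge\frac12\min(1,x^2/\eps^2)$.
Measuring a ridge penalty by a trace, and controlling a Gaussian quadratic
form by its Laplace transform, are also standard \citep{arlot,laurent}. Our
addition is to combine these tools with the $L_0$ scheme so as to cover SIC.

\section{Theoretical properties of SIC}

\subsection{SIC as a prior}
\label{sect-prior}

Put $l=\lambda/(2\sigma^2)$. Then $\hb$ is a posterior mode when each
coordinate has the improper prior $\pi_{\rm SIC}(x)=e^{-l\phi_\eps(x)}$. A
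sequence of priors converges q-vaguely if, after multiplication by suitable
positive constants, it converges against continuous functions with compact
support \citep{bioche}. Laplace's method gives the following expansion.

\begin{prop}
\label{prop-prior}
Consider a sequence along which $l\to\infty$ and $\eps$ stays bounded, and
put $\kappa=\eps e^l/\sqrt l$. For every continuous $f$ with compact
support,
\[
e^l\int f(x)\,\pi_{\rm SIC}(x)\,dx
=\int f(x)\,dx+\kappa\big(\sqrt\pi f(0)+o(1)\big).
\]
\end{prop}

If $\eps$ is fixed, then $\kappa\to\infty$ and the q-vague limit is
$\delta_0$. If $\kappa$ is constant, the limit is proportional to
$(\kappa\sqrt\pi)^{-1}dx+\delta_0$. These are Propositions~3.1 and~3.3 of
\citet{kioye}, at full strength.

\subsection{The original inequality and two counterexamples}
\label{sect-counter}

\noindent{\bf The original statement.}
For $t>0$, let
\[
\lambda_0=2\sigma\sqrt{\frac{t^2+2\log d}{n}},\qquad
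\zeta=\big\{2\|X^\top\omega\|_\infty/n\le\lambda_0\big\}.
\]
A union bound gives $\mathbb P(\zeta)\ge1-2e^{-t^2/2}$. The compatibility
condition holds on a set $S$, with constants $K\ge0$ and $\eta>0$, if
\begin{equation}
\label{eq-compat}
\eta\|v_S\|_1\le\sqrt{|S|}\,\frac{\|Xv\|_2}{\sqrt n}
\qquad\text{whenever }\|v_{S^c}\|_1\le K\|v_S\|_1 .
\end{equation}
\citet{kioye} assume it on $S_0$, with $K=(1+\eps)/(1-\eps)$ when $\eps<1$.
(Their displayed definitions of $\zeta$ and of compatibility contain
misprints; we give the forms used in their proofs.) Define
\[
L=\frac{2\|X\Delta\|_2^2}{n}+\lambda\Big(\frac1{n\eps}-1\Big)\|\Delta\|_1,
\qquad
M=\frac{2\lambda\sqrt{s_0}}{n\eps\eta}\,
\frac{\|X\Delta_{S_0}\|_2}{\sqrt n},
\qquad
R=\frac{2\lambda^2s_0}{(n\eps\eta)^2}.
\]
Their Theorem~3.8 asserts that $L\le M\le R$ on $\zeta$ when
$\lambda>2\lambda_0$. Their Corollary~3.8.1 asserts that, for $t^2=2\log d$,
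$\lambda=2\lambda_0$ and a constant $c$ depending on $\eta$,
\begin{equation}
\label{eq-claimed}
\frac{\|X\Delta\|_2^2}{n}\le c\,\frac{\sigma^2s_0\log d}{n^3\eps^2}.
\end{equation}

The error is in the first display of the proof of their Lemma~3.7. There,
$\|\hb\|_{0,\eps}$ stands on the smaller side of an inequality and is
replaced by its upper bound $\|\hb\|_1/(2\eps)$. No change of constant
repairs this, because $\phi_\eps(x)/|x|$ tends to $0$ both at the origin and
at infinity.

\medskip
\noindent{\bf The penalty level is too small.}

\begin{prop}
\label{prop-orth}
Let $X^\top X=nI_d$, so that \eqref{eq-compat} holds with $\eta=1$ for all
$S$ and $K$. Put $g=X^\top\omega/(\sigma\sqrt n)\sim\mathcal N(0,I_d)$.
\begin{enumerate}
\item[(a)] For all $\lambda$ and $\eps$, we have
$\|X\Delta\|_2\ge\sigma\|g\|_2-\sqrt{d\lambda}$. If $n\eps^2\ge\lambda$, we
also have $\|X\Delta\|_2\ge\frac\sigma2\|g_{S_0^c}\|_2$.
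\item[(b)] Fix $\sigma$, and take $d=n-1$, $s_0=1$, $t^2=2\log d$,
$\eps=n^{-4/3}$ and $\lambda\in[2\lambda_0,3\lambda_0]$. With probability
tending to $1$ as $n\to\infty$, the event $\zeta$ occurs and the three
inequalities $L\le M$, $L\le R$ and \eqref{eq-claimed} all fail.
\end{enumerate}
\end{prop}

\noindent{\bf Compatibility on $S_0$ does not control the $L_1$ error.}
Raising $\lambda$ is not enough. A bounded penalty prefers a sparser
representation of the signal, however large its $L_1$-norm.

\begin{prop}
\label{prop-kernel}
Let $n\ge5$, $K\ge1$ and $\lambda,\eps>0$. There is a design with $d=5$ that
satisfies \eqref{eq-compat} on $S_0=\{1,2,3\}$ with $\eta=1/2$ and has the
following property. If $\beta^0=B(1,1,1,0,0)^\top$ with $B>0$, and
$\|\omega\|_2^2\le\lambda/2$, then
\[
\|\Delta\|_1\ge\frac{\|X\Delta_{S_0}\|_2}{\sqrt n}\ge B-\sqrt5\,\eps .
\]
\end{prop}

Since $R$ does not depend on $B$, a large $B$ gives $M>R$, and also $L>R$ if
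$n\eps<1$. As $\sigma\to0$, the condition on $\omega$ has probability
tending to $1$, and $\lambda/\lambda_0\to\infty$. The failure occurs even at
$\omega=0$, so it does not depend on how $\zeta$ is normalized.

\medskip
\noindent{\bf A range where $L\le R$ is trivial.}

\begin{prop}
\label{prop-trivial}
If $n\eps\ge4$ and $\lambda\ge2\lambda_0$, then $L\le0$ on $\zeta$, for
every design.
\end{prop}

Thus $L\le M$ and $L\le R$ do hold in this range, but only because the $L_1$
term of $L$ is negative. That term cannot be dropped to obtain
\eqref{eq-claimed}.

\subsection{Oracle inequality}
\label{sect-oracle}

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $XX^\top$. Their sum is $nd$.
Put
\begin{equation}
\label{eq-D}
\gamma=\frac{\lambda}{2\eps^2},\qquad
D=\sum_{i=1}^n\min\Big(1,\frac{\mu_i}{\gamma}\Big)
\le\min\Big(\rank X,\ \frac{2nd\eps^2}{\lambda}\Big).
\end{equation}
Up to a factor $2$, $D$ is the number of degrees of freedom of ridge
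regression with parameter $\gamma$.

\begin{theorem}
\label{thm-main}
Let $X$, $\beta^0$ and $\lambda,\eps,t>0$ be arbitrary. With probability at
least $1-e^{-t^2/2}$, every $\hb$ such that $F(\hb)\le F(\beta^0)$, and in
particular every global minimizer, satisfies
\[
\|X(\hb-\beta^0)\|_2^2+\lambda\|\hb\|_{0,\eps}
\le2\lambda s_0+\sigma^2\Big(6s_0+6D
+23\,d\,e^{-\lambda/(32\sigma^2)}+8t^2\Big).
\]
\end{theorem}

The term in $D$ is the cost of smoothing, and it vanishes as $\eps\to0$. The
exponential term is the cost of selecting inactive variables.

\begin{corollary}[{\bf Oracle Inequality}]
\label{cor-oracle}
Let $s_0\ge1$ and $d\ge2$, and assume that
\begin{equation}
\label{eq-tuning}
\sqrt{\lambda/n}\ge2\lambda_0
\qquad\text{and}\qquad 18\,nd\,\eps^2\le\lambda .
\end{equation}
With probability at least $1-e^{-t^2/2}$, the following statements hold.
\begin{enumerate}
\item[(a)] For any design,
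$\|X\Delta\|_2^2+\lambda\|\hb\|_{0,\eps}\le4\lambda s_0$. In particular, for
$t^2=2\log d$ and $\lambda=64\sigma^2\log d$,
\[
\frac{\|X\Delta\|_2^2}{n}\le256\,\frac{\sigma^2s_0\log d}{n},
\]
which implies \eqref{eq-claimed} with $c=256$ when $n\eps\le1$.
\item[(b)] If \eqref{eq-compat} holds with $K=0$ and a common $\eta$ on all
sets of size at most $9s_0$, then
\[
\|\Delta\|_1\le\frac{10s_0}{\eta}\sqrt{\frac\lambda n}
\qquad\text{and}\qquad
\frac{2\|X\Delta\|_2^2}{n}+\lambda\Big(\frac1{n\eps}-1\Big)\|\Delta\|_1
\le\frac{2\lambda^2s_0}{(n\eps\eta)^2}.
\]
\end{enumerate}
\end{corollary}

The last inequality is exactly $L\le R$. Three hypotheses differ from those
of \citet{kioye}, and each change answers a counterexample.
\begin{itemize}
\item[-] The quantity compared with $2\lambda_0$ is $\sqrt{\lambda/n}$
instead of $\lambda$. For large $n$, the example of
Proposition~\ref{prop-orth}(b) satisfies all our other hypotheses.
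\item[-] The design condition concerns all small sets instead of $S_0$ alone.
For small $\sigma$ and $\eps$, the example of Proposition~\ref{prop-kernel}
satisfies \eqref{eq-tuning}.
\item[-] The parameter $\eps$ is bounded above. By
Proposition~\ref{prop-orth}(a), the prediction rate needs some bound of this
kind. Ours is mild in practice: for the final value $\eps=10^{-5}$ used by
\citet{mcinerney}, it holds whenever $nd\le5\cdot10^8\lambda$.
\end{itemize}

\section{Discussion}
\label{sect-discussion}

The qualitative conclusion of \citet{kioye} is right: suitably tuned, SIC
predicts at the rate known for the LASSO. It even does so without a
compatibility condition. Their quantitative statement is false, and we
recover its final bound $L\le R$ only under the hypotheses of
Corollary~\ref{cor-oracle}(b), or trivially under those of
Proposition~\ref{prop-trivial}. We do not recover the chain through the
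intermediate quantity $M$, and we have not optimized the constants or the
bound on $\eps$.

Like the original statement, our results concern the Gaussian linear model
and not the variational criterion of the Poisson log-normal model.
Theorem~\ref{thm-main} applies to the output of the $\eps$-telescoping
algorithm of \citet{oneill} whenever its criterion value is at most
$F(\beta^0)$. We do not prove that the algorithm achieves this.

\appendix

\section{Proofs and technical details}
\label{sect-proofs}

\subsection*{About the existence of a minimizer}

Along a minimizing sequence $\beta^{(k)}$, the vectors $X\beta^{(k)}$ are
bounded. Pass to a subsequence along which they converge and each coordinate
of $\beta^{(k)}$ has a limit in $[-\infty,\infty]$. Let $J$ be the set of
coordinates with an infinite limit, and let $b_j$ be the limit for
$j\notin J$. The sum $\sum_{j\in J}\beta_j^{(k)}X^j$ converges, and its
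limit can be written $\sum_{j\in J}b_jX^j$ because subspaces of
$\mathbb R^n$ are closed. Then $Xb=\lim X\beta^{(k)}$, and
$\phi_\eps(b_j)\le\lim\phi_\eps(\beta_j^{(k)})$ for every $j$. Hence $b$
minimizes $F$. \qed

\subsection*{Proof of Proposition~\ref{prop-prior}}

Let $h(x)=e^l\pi_{\rm SIC}(x)=\exp\{l\eps^2/(x^2+\eps^2)\}$. For
$|x|>\eps$, the inequality $e^a-1\le ae^a$ gives
$0\le h(x)-1\le le^{l/2}\eps^2/x^2$. Therefore
\[
\Big|\int_{|x|>\eps}fh-\int_{\mathbb R}f\Big|
\le2\eps\|f\|_\infty\big(1+le^{l/2}\big)=o(\kappa).
\]
On the remaining interval, the substitution $x=\eps w/\sqrt l$ gives
\[
\frac1\kappa\int_{|x|\le\eps}fh
=\int_{|w|\le\sqrt l}f\Big(\frac{\eps w}{\sqrt l}\Big)
e^{-w^2/(1+w^2/l)}\,dw\longrightarrow\sqrt\pi f(0),
\]
since the integrand is dominated by $\|f\|_\infty e^{-w^2/2}$. \qed

\subsection*{Proof of Proposition~\ref{prop-orth}}

\noindent\textit{Part (a).}
Let $z=X^\top y/n=\beta^0+\sigma g/\sqrt n$. The criterion separates, and
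$\hb_j$ minimizes $b\mapsto n(b-z_j)^2+\lambda\phi_\eps(b)$. Comparison with
$b=z_j$ gives
\begin{equation}
\label{eq-close}
|\sqrt n\,\Delta_j-\sigma g_j|=\sqrt n\,|\hb_j-z_j|\le\sqrt\lambda .
\end{equation}
As $\|X\Delta\|_2=\sqrt n\|\Delta\|_2$, the first bound follows from the
triangle inequality. If $n\eps^2\ge\lambda$, stationarity gives
\[
|z_j|=|\hb_j|\Big(1+\frac{\lambda\eps^2}{n(\hb_j^2+\eps^2)^2}\Big)
\le2|\hb_j| .
\]
For $j\notin S_0$ this reads $\sqrt n|\Delta_j|\ge\sigma|g_j|/2$, which
proves the second bound.

\medskip
\noindent\textit{Part (b).}
Here $\mathbb P(\zeta)\ge1-2/d$, $\lambda=O(\sqrt{\log(n)/n})$, and
$\|g\|_2^2/n\to1$ in probability. By (a),
$\|X\Delta\|_2^2/n\ge\sigma^2/2$ with probability tending to $1$, and then
$L\ge\sigma^2$ because $n\eps<1$. On the other hand, $R$ and the right side
of \eqref{eq-claimed} are $O(n^{-1/3}\log n)$. Finally, if $S_0=\{j\}$, then
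$M=2\lambda n^{1/3}|\Delta_j|\to0$ in probability by \eqref{eq-close}. \qed

\subsection*{Proof of Proposition~\ref{prop-kernel}}

Choose orthogonal centered vectors $e_1,\dots,e_4\in\mathbb R^n$ of squared
norm $n$. With $\delta=1/(6K)$, set
\[
X^j=e_j\quad(j\le3),\qquad
X^4,\,X^5=\delta(e_1+e_2+e_3)\pm\sqrt{1-3\delta^2}\,e_4 .
\]
All columns have squared norm $n$. If $\|v_{S_0^c}\|_1\le K\|v_{S_0}\|_1$,
the Cauchy--Schwarz inequality gives
\[
\sqrt3\,\frac{\|Xv\|_2}{\sqrt n}
\ge\sum_{j\le3}|v_j+\delta(v_4+v_5)|
\ge(1-3\delta K)\|v_{S_0}\|_1=\tfrac12\|v_{S_0}\|_1,
\]
which is \eqref{eq-compat}. The vector
$\beta'=\frac B{2\delta}(0,0,0,1,1)^\top$ satisfies $X\beta'=X\beta^0$, so
\[
\lambda\|\hb\|_{0,\eps}\le F(\hb)\le F(\beta')
\le\|\omega\|_2^2+2\lambda\le\tfrac52\lambda .
\]
Hence some $j\le3$ has $\phi_\eps(\hb_j)\le5/6$, that is,
$|\hb_j|\le\sqrt5\,\eps$. It follows that
$\|\Delta\|_1\ge\|\Delta_{S_0}\|_2\ge B-\sqrt5\,\eps$, and
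$\|\Delta_{S_0}\|_2=\|X\Delta_{S_0}\|_2/\sqrt n$. \qed

\subsection*{Proof of Proposition~\ref{prop-trivial}}

We have $|\phi_\eps'(x)|=2|x|\eps^2/(x^2+\eps^2)^2\le1/\eps$. Stationarity
of $F$ reads
$2X^\top X\Delta=2X^\top\omega-\lambda(\phi_\eps'(\hb_j))_{j\le d}$. On
$\zeta$, the scalar product with $\Delta/n$ gives
$2\|X\Delta\|_2^2/n\le(\lambda_0+\lambda/(n\eps))\|\Delta\|_1$. Therefore
$L\le\lambda\big(\frac2{n\eps}-\frac12\big)\|\Delta\|_1\le0$. \qed

\subsection*{Proof of Theorem~\ref{thm-main}}

Let $V$ be the span of the eigenvectors of $XX^\top$ with eigenvalue larger
than $\gamma$. For $A\subset\{1,\dots,d\}$, let $P_A$ be the orthogonal
projector onto $V+\operatorname{span}\{X^j:j\in A\cup S_0\}$, and put
\[
Q_A=P_A+\gamma^{-1}(I-P_A)XX^\top(I-P_A),\qquad
Z=\max_A\Big(4\omega^\top Q_A\omega-\frac\lambda2|A|\Big).
\]
Since $I-P_A$ vanishes on $V$, setting to zero the eigenvalues of $XX^\top$
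that exceed $\gamma$ does not change $Q_A$. Hence
\begin{equation}
\label{eq-Q}
0\preceq Q_A\preceq I,\qquad
\tr Q_A\le|A|+s_0+\dim V+\sum_{\mu_i\le\gamma}\frac{\mu_i}\gamma
=|A|+s_0+D .
\end{equation}

\noindent\textit{Part 1: completing the squares.}
Let $T=\|X\Delta\|_2^2+\lambda\|\hb\|_{0,\eps}$. Take
$A=\{j:|\hb_j|>\eps\}$ and
$u=\Delta_{(A\cup S_0)^c}=\hb_{(A\cup S_0)^c}$. From
$\phi_\eps(x)\ge\frac12\min(1,x^2/\eps^2)$ we get
\begin{equation}
\label{eq-split}
T\ge\|X\Delta\|_2^2+\gamma\|u\|_2^2+\frac\lambda2|A| .
\end{equation}
We have $(I-P_A)X\Delta=(I-P_A)Xu$. Using $4ab\le a^2+4b^2$ twice, and then
\eqref{eq-split},
\begin{align*}
4\omega^\top X\Delta
&=4(P_A\omega)^\top X\Delta+4\big(X^\top(I-P_A)\omega\big)^\top u\\
&\le\|X\Delta\|_2^2+\gamma\|u\|_2^2+4\omega^\top Q_A\omega\ \le\ T+Z .
\end{align*}
Expanding $F(\hb)\le F(\beta^0)$ and using $\|\beta^0\|_{0,\eps}\le s_0$
gives $2T\le4\omega^\top X\Delta+2\lambda s_0$. Thus
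\[
T\le2\lambda s_0+Z .
\]

\noindent\textit{Part 2: one exponential moment.}
If $\xi\sim\mathcal N(0,1)$ and $0\le q\le1$, then
$\mathbb E\,e^{q\xi^2/4}=(1-q/2)^{-1/2}\le2^{q/2}$, because
$2^{-q}\le1-q/2$ by convexity. Bound the maximum in $Z$ by a sum,
diagonalize each of the deterministic matrices $Q_A$, and apply
\eqref{eq-Q}:
\[
\mathbb E\,e^{Z/(16\sigma^2)}
\le\sum_A2^{(|A|+s_0+D)/2}e^{-\lambda|A|/(32\sigma^2)}
=2^{(s_0+D)/2}\Big(1+\sqrt2\,e^{-\lambda/(32\sigma^2)}\Big)^d .
\]
By Markov's inequality and $\log(1+x)\le x$, with probability at least
$1-e^{-t^2/2}$,
\[
Z\le\sigma^2\Big(8\log(2)\,(s_0+D)
+16\sqrt2\,d\,e^{-\lambda/(32\sigma^2)}+8t^2\Big).
\]
This event does not depend on $\hb$. Since $8\log2<6$ and $16\sqrt2<23$, the
theorem follows. \qed

\subsection*{Proof of Oracle Inequality~\ref{cor-oracle}}

\noindent\textit{Part (a).}
The first condition in \eqref{eq-tuning} says that
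$\lambda\ge16\sigma^2(t^2+2\log d)$, so
$d\,e^{-\lambda/(32\sigma^2)}\le1$. The second gives $\gamma\ge nd$, so
$D\le1$ by \eqref{eq-D}. As $s_0\ge1$ and $64\log d>35$,
Theorem~\ref{thm-main} yields
\[
T\le2\lambda s_0+\sigma^2(35+8t^2)s_0\le4\lambda s_0 .
\]

\noindent\textit{Part (b).}
Keep $A$ and $u$ from the previous proof, and put $a=\|X\Delta\|_2/\sqrt n$
and $b=\|u\|_1$. Since $nb^2\le nd\|u\|_2^2\le\gamma\|u\|_2^2$, part (a) and
\eqref{eq-split} give
\[
|A|\le8s_0,\qquad a^2+b^2\le4\lambda s_0/n .
\]
The vector $\Delta-u$ thus has at most $9s_0$ non-zero coordinates, and
$\|X(\Delta-u)\|_2/\sqrt n\le a+b$ because the columns have norm $\sqrt n$.
Condition \eqref{eq-compat} on a singleton shows that $\eta\le1$. Applied to
$\Delta-u$, it gives
\[
\|\Delta\|_1\le\frac{3\sqrt{s_0}}\eta(a+b)+b
\le\frac{\sqrt{s_0}}\eta(3a+4b)
\le\frac{5\sqrt{s_0}}\eta\sqrt{a^2+b^2}
\le\frac{10s_0}\eta\sqrt{\frac\lambda n}.
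\]
Finally, let $\rho=\eps\eta\sqrt{n/\lambda}$, so that
$R=2\lambda s_0/(n\rho^2)$. By \eqref{eq-tuning} and $d\ge2$ we have
$\rho\le1/6$. Therefore
\[
L\le2a^2+\frac\lambda{n\eps}\|\Delta\|_1
\le\frac{\lambda s_0}n\Big(8+\frac{10}\rho\Big)
=(4\rho^2+5\rho)R\le R,
\]
as required. \qed

\end{document}
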